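\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Functional principal component analysis under outcome-dependent visits without intensity positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Informative observation times are usually handled by inverse intensity weighting, which requires every subject to be able to visit at every moment. Appointments and minimum waiting times violate this positivity condition. For visits that depend on the recorded past through a known rule, we replace the inverse intensity by explicit weights obtained from a nonlinear renewal equation. If the rule uses only the last visit, these weights remove the selection bias whenever every trajectory has a positive chance of being seen at the target times. For such rules on a finite calendar, the weights have the smallest possible worst-case variance, and we obtain necessary and sufficient conditions for identifying the mean and covariance. In continuous time, we consider rules with about $m$ visits per subject whose return density vanishes to order $a$ at short lags. Under H\"older smoothness of order $d\ge1$, we determine the minimax rates for the mean and the leading eigenvalue and eigenfunction, from sparse to dense sampling, up to a logarithm at two critical values of $a$. The mean keeps its classical rate. In sparse designs, the eigenvalue loses its classical rate when $a>1$, and the eigenfunction when $a>1+1/d$.
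\end{abstract}

\section{Introduction}

Longitudinal measurements in clinical cohorts are taken at visits, and the result of one visit often determines the date of the next. A patient with a poor laboratory value may be recalled in one to three months, and a stable patient in two to six. Neither is expected back the next morning. The observation times are then informative, and there are also periods in which a subject cannot be observed at all. Our goal is to determine when the mean trend and the modes of variation of the outcome can be recovered from such data, and how accurately.

When the times are independent of the outcomes, functional principal component analysis is well understood. \citet{yao2005} developed pooled smoothing for sparse data, and \citet{hall2006} showed that eigenvalues can be estimated at the root-$n$ rate and eigenfunctions at a one-dimensional nonparametric rate. The transition from sparse to dense sampling was determined by \citet{cai2011} for the mean and by \citet{yan2026} for eigenfunctions of growing index. For common grids, see \citet{holzmann2026}.

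For informative times, \citet{lin2004} proposed weighting each observation by the reciprocal of the visit intensity. \citet{sang2022} extended this idea to pairs of observations, and so to covariance functions and principal components; their paper is our starting point. Their identification argument needs a positive intensity, and their rates need one bounded away from zero. Positivity also underlies the thinning method of \citet{pullenayegum2016} and the augmented estimators of \citet{coulombe2024}. Other approaches impose a shared latent factor \citep{weaver2023} or, for dropout, a Gauss--Markov outcome \citep{aue2026}. One can also reweight the entire visit history towards a fixed observation plan \citep{hernan2009,roysland2011}, but the variance of such weights typically grows geometrically with the number of visits. \citet{robins2008} and \citet{neugebauer2017} showed, for monitoring strategies, that more can be learned when measurement does not itself affect the outcome. We exploit the same restriction. To our knowledge, neither the exact condition that should replace positivity nor the attainable rates without it have been determined.

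This article makes two contributions. The first concerns identification. We construct weights that are exactly unbiased, even when the intensity is zero much of the time. For rules driven by the last visit, they are bounded by the reciprocal of the smallest chance, over all trajectories, of a visit at the target time. On a finite calendar this bound cannot be improved. In fact, at every sample size, the minimax risk for the law of the outcome at a given time equals the risk for data missing completely at random with that chance of observation. The construction combines dynamic programming for reachability \citep{puterman1994} with the transform of \citet{doob1957}. Its telescoping product resembles the acceptance--rejection scheme of \citet{huber2006}.

The second contribution is a minimax theory in continuous time, covering sparse and dense designs. The lower bounds hold for each rule in our class, informative or not. They show that, when the rule is known, dependence on the outcome costs only a constant factor. The scarcity of closely spaced visits, on the other hand, can change the rates for principal components. This is related to the effect of a degenerate design in regression \citep{gaiffas2005}, but here the degeneracy lies along the diagonal of the covariance function, and it affects eigenvalues and eigenfunctions differently.

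\section{Basic Setup}

\subsection{Principal components and the visit process}

Subjects are followed on $[t_0,1]$, where $-1\le t_0\le0$. Each has a jointly measurable outcome process $X$ and an auxiliary process $Z$, which may be absent. Write
\[
\mu(t)=\E X(t),\qquad G(s,t)=\E\{X(s)X(t)\},\qquad C(s,t)=G(s,t)-\mu(s)\mu(t).
\]
Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of the operator with kernel $C$ on $L^2[0,1]$, and let $\varphi_1$ be its leading unit eigenfunction. The symbol $\|\cdot\|$ denotes the $L^2$ norm on $[0,1]$ or $[0,1]^2$. Eigenfunctions are compared up to sign.

The visit times are $t_0=T_0<T_1<\cdots$, with $T_j=\infty$ after the last visit. At visit $j$ we record $Y_j=X(T_j)+\epsilon_j$ and $Z(T_j)$. The data are the records of $n$ independent and identically distributed subjects. The reference measure $\nu$ on $(t_0,1]$ is either Lebesgue measure or counting measure on a finite calendar.

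\subsection{Informative visit rules}

The state $W_j$ is a given measurable function of everything recorded up to and including visit $j$. It takes values in a compact metric space $\W$. A \emph{visit rule} is a bounded measurable function $q(t\mid s,w)\ge0$ that is continuous in $w$ and satisfies $\int q(t\mid s,w)\nu(\de t)\le1$. This function, and every visit kernel below, is zero for $t\le s$. Let $\G_j$ be generated by the trajectories $(X,Z)$ and the record through visit $j$.

\begin{assumption}\label{a:var}
Given $\G_j$, the time $T_{j+1}$ has density $q(\cdot\mid T_j,W_j)$ with respect to $\nu$, and equals $\infty$ with the remaining probability. The error $\epsilon_{j+1}$ is independent of $(\G_j,T_{j+1})$. The errors have a common law with mean zero.
\end{assumption}

This is visiting at random, stated conditionally on the whole trajectory. \citet{sang2022} state it conditionally on the current outcome, although their covariance identity also conditions on a future outcome. We do not assume that the intensity $\lambda(t)$ of the visit process is positive. For $m\ge1$ and $a\in[0,\infty]$, define
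\[
g(x)=\min\{1,(mx)^a\}\quad(a<\infty),\qquad g(x)=I(mx\ge1)\quad(a=\infty).
\]

\begin{example}\label{e:cox}
After a visit at $s$ in state $w$, let the intensity be $\lambda(t)=m\,g(t-s)\alpha(t,w)$, where $A^{-1}\le\alpha\le A$ and $\alpha$ is continuous in $w$. Taking $a=0$, $m=1$ and $\alpha(t,w)=\lambda_0(t)\exp(\beta^{\mathrm T}w)$ gives the model of \citet{sang2022} with covariates updated at visits. For $0<a<\infty$, short gaps behave as in a gamma or Weibull law of shape $a+1$. For $a=\infty$ there is a minimum waiting time $1/m$.
\end{example}

\begin{example}\label{e:app}
After a visit in state $w$, let the gap to the next appointment have density $m'f_w(m'x)$. The probability densities $f_w$ are uniformly bounded, continuous in $w$, and supported in a fixed interval $[\ell_1,\ell_2]$ with $\ell_1>0$. Their supports may depend on $w$.
\end{example}

Inverse intensity weighting breaks down in these settings. In Example~\ref{e:cox} with $1\le a<\infty$, we have $\E\sum_{j\ge1}\lambda(T_j)^{-2}=\E\int\lambda(t)^{-1}\de t=\infty$. With $a=\infty$, the weighted visits have conditional mean density $\mathrm{pr}\{\lambda(t)>0\mid X,Z\}$, which can depend on the outcome. Suppose, for instance, that $X$ is identically $0$ or $1$ with equal probability, is observed without error, and gives $\alpha=1$ or $3$ respectively. By the renewal theorem this density tends to $1/(1+\alpha)$ as $m\to\infty$, for fixed $t>0$. The weighted mean therefore targets $1/3$ instead of $1/2$. The unweighted mean, which targets $3/5$, is less biased.

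\subsection{Identification via renewal weighting}

For a measurable path $w(\cdot)$ in $\W$, let $\rho_w(s,t)$ be the density of a visit at $t$, given a visit at $s$, when the state at time $u$ is $w(u)$. It is the sum of the convolution powers of the kernel $q\{t\mid s,w(s)\}$. If the state is a current measurement, $1/\rho_w(t_0,t)$ would be a natural weight. It cannot be computed, because it involves the state at times when the subject was not seen. We use instead the solution of
\begin{equation}\label{eq:bell}
h(s,t)=\min_{w\in\W}H(s,w,t),\qquad
H(s,w,t)=q(t\mid s,w)+\int q(u\mid s,w)h(u,t)\nu(\de u).
\end{equation}
Let $\bar h$ solve the same equation with a maximum in place of the minimum. For $t_0<t_1<\cdots<t_k$, put $h_k(t_1,\ldots,t_k)=\prod_{i=1}^kh(t_{i-1},t_i)$.

\begin{proposition}\label{p:h}
The equations for $h$ and $\bar h$ have unique bounded measurable solutions. Moreover,
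\[
h(s,t)=\min_{w(\cdot)}\rho_w(s,t),\qquad \bar h(s,t)=\max_{w(\cdot)}\rho_w(s,t),\qquad
h_k(t_1,\ldots,t_k)=\min_{w(\cdot)}\prod_{i=1}^k\rho_w(t_{i-1},t_i).
\]
\end{proposition}

With $0/0=0$ and $\pi_{ll}=1$, define
\begin{equation}\label{eq:w}
\pi_{jl}=\prod_{i=j}^{l-1}\frac{h(T_i,T_l)}{H(T_i,W_i,T_l)},\qquad
\omega_{j_1\cdots j_k}=\frac{\pi_{0j_1}\pi_{j_1j_2}\cdots\pi_{j_{k-1}j_k}}{h_k(T_{j_1},\ldots,T_{j_k})}.
\end{equation}
These \emph{renewal weights} depend only on the record and the rule. Every factor of $\pi_{jl}$ lies in $[0,1]$, so $0\le\omega\le1/h_k$, however many visits enter the product.

\begin{theorem}\label{t:id}
Under Assumption~\ref{a:var}, for every $k\ge1$ and every measurable $f\ge0$,
\begin{multline*}
\E\Big\{\sum_{0<j_1<\cdots<j_k}\omega_{j_1\cdots j_k}f(T_{j_1},Y_{j_1},\ldots,T_{j_k},Y_{j_k})\,\Big|\,X,Z\Big\}\\
=\int_{h_k>0}\E\big[f\{t_1,X(t_1)+\epsilon_1',\ldots,t_k,X(t_k)+\epsilon_k'\}\mid X\big]\,\nu(\de t_1)\cdots\nu(\de t_k),
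\end{multline*}
where the $\epsilon_i'$ are independent copies of the error, independent of $X$.
\end{theorem}

In particular, put
\[
U_1(f)=\sum_{j>0}\omega_jY_jf(T_j),\qquad U_2(f)=\sum_{0<j<l}\omega_{jl}Y_jY_lf(T_j,T_l).
\]
For $f$ supported where $h_1>0$ or $h_2>0$ respectively, and subject to absolute integrability,
\begin{equation}\label{eq:unb}
\E U_1(f)=\int f\mu\,\de\nu,\qquad \E U_2(f)=\iint_{s<t}f(s,t)G(s,t)\nu(\de s)\nu(\de t).
\end{equation}

The next theorem shows that $h$ is the exact replacement for the intensity when the rule uses only the last visit. We call a quantity identified if any two laws of $(X,Z)$ that generate the same law of the record give it the same value.

\begin{theorem}\label{t:sharp}
Let Assumption~\ref{a:var} hold on a finite calendar, with no measurement error and $W_j=V(T_j)$, where $V=(X,Z)$. Suppose that $\W$ contains at least two outcome values and that the law of the $\W$-valued process $V$ is unrestricted. Fix the rule $q$. The following hold at all calendar times.
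\begin{enumerate}
\item[(i)] A weight $v$ that depends on the record, vanishes unless $t_1,\ldots,t_k$ are all visited, and has $\E(v\mid V)=1$ for every path exists if and only if $h_k(t_1,\ldots,t_k)>0$. The smallest possible value of $\sup_V\E(v^2\mid V)$ is then $1/h_k(t_1,\ldots,t_k)$, and \eqref{eq:w} attains it.
\item[(ii)] The mean $\mu(t)$ is identified if and only if $h(t_0,t)>0$. For $s<t$, the covariance $C(s,t)$ is identified if and only if $h(t_0,s)>0$, $h(t_0,t)>0$, and all states $w$ with $H(s,w,t)=0$, if there are any, have the same outcome value.
\item[(iii)] For every $n$, every functional of the law of $V(t)$ and every nonnegative loss, the minimax risk over randomized estimators equals that in the experiment where each of $n$ independent copies of $V(t)$ is observed, independently of its value, with probability $h(t_0,t)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{r:mem}
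By Proposition~\ref{p:h}, part (ii) says that the mean is identified as soon as no trajectory is certain to be missed. This fails for rules that use two past measurements. Let the outcomes be binary and label four calendar times $1,\ldots,4$. Observe a uniformly chosen pair among the first three times, and visit at time $4$ exactly when the two values agree. Every trajectory is seen at time $4$ with probability at least $1/3$. Now let the first three values be uniform on $\{0,1\}^3$. Give $X(4)$ conditional mean $1/2-\theta$ if all three agree, and $1/2+\theta$ otherwise. The law of the record does not depend on $\theta$, but $\mu(4)=(1+\theta)/2$.
\end{remark}

\section{Estimation}

From now on $\nu$ is Lebesgue measure. The estimators are tuned by a smoothness index $d\ge1$ and by the design parameters $m$ and $a$. Put
\[
b_0=(nm)^{-1/(2d+1)},\qquad \delta_i=(nm^{a+2})^{-1/(2d+a+i)}\ \ (i=1,2),\qquad N_x=nm\min\{1,mx\,g(x)\},
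\]
with $\delta_1=\delta_2=1/m$ when $a=\infty$.

Let $\bar U_1$ and $\bar U_2$ be the averages of $U_1$ and $U_2$ over subjects. Let $R$ be an interval, or a square above the diagonal, and let $(p_k)$ be an orthonormal basis in $L^2(R)$ of the polynomials of degree less than $d$ in each variable. The \emph{fit on $R$} is the polynomial $\sum_k\bar U(p_kI_R)p_k$, with $\bar U=\bar U_1$ or $\bar U_2$ as appropriate. By \eqref{eq:unb}, it is unbiased for the projection of $\mu$ or $G$ if $h_1$ or $h_2$ is positive on $R$. We define $\widehat\mu$ by the fits on $\lceil1/b_0\rceil$ equal subintervals of $[0,1]$.

Pairs of visits are scarce near the diagonal, so the resolution for $G$ must depend on the lag. For $x=1/4,1/8,\ldots$, let \emph{layer $x$} consist of the squares $I\times J$ above the diagonal in which $I$ and $J$ are nonadjacent dyadic intervals of length $x$ with adjacent parents. On this layer $x\le t-s\le4x$, and each dyadic row or column of width $x$ contains at most two squares. Given a cut-off $\delta$, let $x_*$ be the smallest power of $1/2$ that is at least $\delta$. The layers $x\ge x_*$ cover the triangle $s<t$, apart from the squares of side $x_*$ that touch the diagonal. These squares form the \emph{diagonal layer}.

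We divide each layer $x\ge x_*$ into square cells of side $b_x$, the largest power of $1/2$ not exceeding $\min\{x,N_x^{-1/(2d+1)}\}$, and use the fit on each cell. On a square of the diagonal layer, we extrapolate the fit computed on a nearest whole square of layer $x_*$. Reflection across the diagonal gives a symmetric function $\widehat G_\delta$, and we set
\[
\widehat C_\delta(s,t)=\widehat G_\delta(s,t)-\widehat\mu(s)\widehat\mu(t).
\]
The estimator $\widehat\varphi_1$ is a leading unit eigenfunction of $\widehat C_\delta$ with $\delta=\max(\delta_2,b_0)$. The estimator $\widehat\kappa_1$ is the leading eigenvalue with $\delta=\max(\delta_1,b_0)$, truncated to $[0,L]$, where $L$ is the bound in Assumption~\ref{a:smooth} below. If $\delta>1/4$, or if there is no positive eigenvalue, we take $\widehat\varphi_1=1$ or $\widehat\kappa_1=0$.

\section{Theoretical Properties}

\subsection{Rates of convergence}

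\begin{assumption}\label{a:design}
Either $a=0$ or $t_0\le-1/m$. For some $K\ge1$ and all $t_0\le s<t\le1$,
\[
K^{-1}m\,g(t-s)\le h(s,t)\le\bar h(s,t)\le Km\,g\{K(t-s)\}.
\]
\end{assumption}

The first condition excludes from the analysis the short period after baseline in which visits are scarce. The second says that subjects make about $m$ visits, and that returns after a lag $x$ have density of order $mg(x)$. The state may depend on the whole recorded history.

\begin{proposition}\label{p:ex}
The displayed bounds in Assumption~\ref{a:design} hold in Example~\ref{e:cox} with $K=Ae^A$. In Example~\ref{e:app}, suppose that $\min_wf_w$ is bounded away from zero on some interval. Then there are $x_0$ and $K$, not depending on $m'$, such that the bounds hold for all $m'\ge x_0$ with $a=\infty$ and $m=m'/x_0$. If instead $\min_wf_w=0$ almost everywhere, then $h=0$ almost everywhere.
\end{proposition}

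Thus appointment windows need only overlap, and the weights $m\omega_j$ on $[0,1]$ then stay bounded as the number of visits grows.

\begin{assumption}\label{a:smooth}
For some $d\ge1$, $L\ge3$ and $0<\gamma\le1/2$, we have $\sup_{t\in[0,1]}\E X(t)^4\le L$, $\E\epsilon^4\le L$ and $\kappa_1-\kappa_2\ge\gamma$. The functions $\mu$ on $[0,1]$ and $C$ on $[0,1]^2$ have derivatives of orders $0,\ldots,\lceil d\rceil-1$ bounded by $L$. Those of the highest order are H\"older continuous with exponent $d+1-\lceil d\rceil$ and constant $L$.
\end{assumption}

Define
\[
r_\mu=n^{-1/2}+(nm)^{-\frac d{2d+1}},\qquad
r_\varphi=r_\mu+(nm^{a+2})^{-\frac{d+1}{2d+a+2}},\qquad
r_\kappa=n^{-1/2}+(nm^{a+2})^{-\frac{d+1}{2d+a+1}}.
\]
The last terms of $r_\varphi$ and $r_\kappa$ are $\delta_2^{d+1}$ and $\delta_1^{d+1}$. Both are read as $m^{-(d+1)}$ when $a=\infty$.

\begin{theorem}\label{t:up}
Let Assumptions~\ref{a:var}--\ref{a:smooth} hold, with the rule known. For every $\eta>0$ there is a constant $B=B(d,L,\gamma,a,K,\eta)$ such that, for all $n\ge2$ and $m\ge1$, with probability at least $1-\eta$,
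\[
\|\widehat\mu-\mu\|\le Br_\mu,\qquad \|\widehat\varphi_1-\varphi_1\|\le Br_\varphi,\qquad |\widehat\kappa_1-\kappa_1|\le Br_\kappa.
\]
The second bound is multiplied by $\log n$ if $a=1+1/d$, and the third is multiplied by $\log n$ if $a=1$.
\end{theorem}

\begin{corollary}\label{c:est}
Under Assumptions~\ref{a:var}--\ref{a:smooth}, compute the weights from a rule $\widehat q$ fitted on independent data. Suppose that $\widehat q$ satisfies Assumption~\ref{a:design} and that, for all $s,t,w$,
\[
|q-\widehat q|(t\mid s,w)\le\Delta\,m\,g\{K(t-s)\},\qquad \int|q-\widehat q|(u\mid s,w)\,\de u\le\Delta.
\]
Then, conditionally on $\widehat q$, Theorem~\ref{t:up} holds with $Bm\Delta$ added to each bound.
\end{corollary}

\begin{remark}
In Example~\ref{e:cox} with $g$ known, an estimate $\widehat\alpha$ that is continuous in $w$ and takes values in $[A^{-1},A]$ gives $\Delta=O(\|\widehat\alpha-\alpha\|_\infty)$. For bounded $m$, a uniformly root-$n$ consistent fit on half of the subjects therefore leaves all three rates unchanged.
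\end{remark}

\subsection{Minimax lower bounds}

\begin{theorem}\label{t:low}
There is a constant $c=c(d,a,K)>0$ with the following property. Fix $n\ge2$, $m\ge1$, a definition of the state, and any rule satisfying Assumption~\ref{a:design}. For each of the targets $\mu$, $\varphi_1$ and $\kappa_1$, and for every estimator, there is a law satisfying Assumptions~\ref{a:var} and~\ref{a:smooth} under which the error is at least $cr_\mu$, $cr_\varphi$ or $cr_\kappa$, respectively, with probability at least $1/8$. This holds even if the rule is known and the errors are known to be standard normal.
\end{theorem}

\begin{remark}
For every $a$, the mean has the rate of \citet{cai2011} for independent times. For bounded $m$, the eigenvalue rate $n^{-1/2}$ holds when $a<1$ and is unattainable when $a>1$. The eigenfunction rate $n^{-d/(2d+1)}$ holds when $a<1+1/d$ and is unattainable when $a>1+1/d$. For example, $d=a=2$ gives the rates $n^{-2/5}$, $n^{-3/8}$ and $n^{-3/7}$ for the mean, eigenfunction and eigenvalue.
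\end{remark}

\begin{remark}
For $1<a<\infty$, root-$n$ estimation of $\kappa_1$ is possible exactly when $m$ is at least of order $n^{(a-1)/\{(a+2)(2d+2)\}}$. For overlapping appointment windows, the threshold is $n^{1/(2d+2)}$.
\end{remark}

\section{Discussion}

Positivity asks that a visit be possible at time $t$ after every history. For last-visit rules, it is enough that every trajectory can be seen at $t$ along some sequence of visits. Equation~\eqref{eq:bell} depends only on the rule, so it can be used to check this condition for a proposed protocol before any data are collected.

The results have several limits. The necessary and sufficient conditions concern last-visit rules on a finite calendar. For longer memory, Theorem~\ref{t:id} gives a sufficient condition, and Remark~\ref{r:mem} shows that a positive chance of observation is no longer enough. A logarithmic gap remains at the two critical values of $a$, and the tuning uses $d$, $a$ and $m$. We do not claim that the factor $m$ in Corollary~\ref{c:est} is necessary, so optimality in dense designs is established only for rules that are known or estimated accurately enough. Finally, the weights do not correct for unrecorded causes of visits, and we have not studied their performance numerically.

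\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

This supplement contains all proofs. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $d,L,\gamma,a$ and $K$.

\section{Proofs}

\subsection{Identification results}

Put $Q=\|q\|_\infty\,\nu\{(t_0,1]\}$. The strictly increasing $k$-tuples have $\nu^k$-measure at most $\nu\{(t_0,1]\}^k/k!$. Hence, given any $\G_j$, the probability of at least $k$ further visits is at most $Q^k/k!$.

\begin{proof}[Proof of Proposition~\ref{p:h}]
Let $\Phi$ be the map sending $h$ to the minimum in \eqref{eq:bell}. The expression being minimized is continuous in $w$ by dominated convergence. Its minimum is therefore an infimum over a countable dense set, and $\Phi$ preserves measurability. The map is monotone, and
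\[
|\Phi f-\Phi f'|(s,t)\le\|q\|_\infty\int_{s<u<t}|f-f'|(u,t)\,\nu(\de u).
\]
Its $k$th iterate has Lipschitz constant at most $Q^k/k!$ in the supremum norm. It follows that $\Phi$ has a unique bounded fixed point, which is the limit of the iterates of zero. Uniqueness also holds for each fixed $t$ separately. The same argument applies to $\bar h$, and to the linear equation
\[
\rho_w(s,t)=q\{t\mid s,w(s)\}+\int q\{u\mid s,w(s)\}\rho_w(u,t)\,\nu(\de u).
\]
Comparing iterates gives $h\le\rho_w\le\bar h$.

A function that is measurable in $s$ and continuous on a compact metric space has a minimizer that is measurable in $s$ \citep[Theorem 18.19]{aliprantis2006}. Let $w_t^*(s)$ be such a minimizer of $H(s,\cdot,t)$. Then $h(\cdot,t)$ solves the linear equation for $w_t^*$, so $\rho_{w_t^*}(s,t)=h(s,t)$ for all $s$. The maximum is treated in the same way. Finally, $\rho_w(s,t)$ depends only on the restriction of $w$ to $[s,t)$. Taking $w=w_{t_i}^*$ on each $[t_{i-1},t_i)$ minimizes all the factors of the product at once.
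\end{proof}

The next lemma allows the weights to be computed from another rule $\widehat q$. Hats denote the corresponding quantities, and $q_i=q(\cdot\mid T_i,W_i)$. Put
\[
D_i(t)=(q_i-\widehat q_i)(t)+\int(q_i-\widehat q_i)(u)\,\widehat h(u,t)\,\nu(\de u).
\]

\begin{lemma}\label{l:tel}
Let $F(t,e)\ge0$ be jointly measurable and determined by $\G_j$, and let $\bar F(t)$ be its integral in $e$ against the error law. Then
\begin{align}
\E\Big\{\sum_{l>j}\widehat\pi_{jl}F(T_l,\epsilon_l)\,\Big|\,\G_j\Big\}&=\int\{\widehat h(T_j,t)+e_j(t)\}\bar F(t)\,\nu(\de t),\label{eq:tel}\\
\E\Big\{\sum_{l>j}F(T_l,\epsilon_l)\,\Big|\,\G_j\Big\}&\le\int\bar h(T_j,t)\bar F(t)\,\nu(\de t),\label{eq:upper}
\end{align}
where $|e_j(t)|\le\E\{\sum_{i\ge j}|D_i(t)|\mid\G_j\}$. In particular, $e_j=0$ when $\widehat q=q$.
\end{lemma}

\begin{proof}
For fixed $t$, put $\Pi_{j-1}(t)=1$ and
\[
\Pi_i(t)=\prod_{r=j}^i\frac{\widehat h(T_r,t)}{\widehat H(T_r,W_r,t)},\qquad M_i=\Pi_{i-1}(t)\,\widehat h(T_i,t)\qquad(i\ge j).
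\]
Then $\widehat\pi_{j,i+1}=\Pi_i(T_{i+1})$. Conditioning the term $l=i+1$ on $\G_i$ shows that the left side of \eqref{eq:tel} equals
\[
\int\bar F(t)\sum_{i\ge j}\E\{\Pi_i(t)q_i(t)\mid\G_j\}\,\nu(\de t).
\]
Since $0\le\widehat h\le\widehat H$, we have $M_i=\Pi_i(t)\widehat H(T_i,W_i,t)$, even when $\widehat H=0$. Also, $\E(M_{i+1}\mid\G_i)=\Pi_i(t)\int q_i(u)\widehat h(u,t)\nu(\de u)$. Therefore
\[
\Pi_i(t)q_i(t)=M_i-\E(M_{i+1}\mid\G_i)+\Pi_i(t)D_i(t).
\]
Take expectations given $\G_j$ and sum over $i\ge j$. We have $M_j=\widehat h(T_j,t)$ and $0\le\Pi_i\le1$, and $\E(M_{j+k}\mid\G_j)\le\|\widehat h\|_\infty Q^k/k!\to0$. This proves \eqref{eq:tel}. For \eqref{eq:upper}, replace $\Pi_i$ by $1$ and sum the inequality $q_i(t)\le\bar h(T_i,t)-\E\{\bar h(T_{i+1},t)\mid\G_i\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:id}]
Apply \eqref{eq:tel} with $\widehat q=q$ to the sum over $j_k$, then to the sum over $j_{k-1}$, and so on. Each step replaces one sum and its factor $\pi$ by an integral against $h(t_{i-1},t_i)\nu(\de t_i)$, and integrates out one error. The product of these kernels cancels the denominator in \eqref{eq:w} on $\{h_k>0\}$.
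\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
(i) By Proposition~\ref{p:h}, there is a path on which all of $t_1,\ldots,t_k$ are visited with probability $h_k$. On that path, $\E(v\mid V)=1$ forces $h_k>0$, and the Cauchy--Schwarz inequality gives $\E(v^2\mid V)\ge1/h_k$. Conversely, the renewal weight has conditional mean one by Theorem~\ref{t:id}. It lies in $[0,1/h_k]$, so its conditional second moment is at most $1/h_k$.

(ii) If $h(t_0,t)>0$, then \eqref{eq:unb} identifies $\mu(t)$. If $h(t_0,t)=0$, a subject who follows $w_t^*$ before $t$ is never seen at $t$, so $X(t)$ can be changed without changing the record.

Suppose that the three conditions for the covariance hold. Let $y$ be the common outcome value of the states with $H(s,w,t)=0$, or any number if there are none. On $\{T_j=s\}$, conditioning on the next visit and applying \eqref{eq:tel} gives
\[
\E\Big\{\sum_{l>j}I(T_l=t)\pi_{j+1,l}\,\Big|\,\G_j\Big\}=H(s,W_j,t).
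\]
Consequently the statistic
\[
\sum_{0<j<l}I(T_j=s,T_l=t)\,\omega_j\,\frac{Y_j-y}{H(s,W_j,t)}\,\pi_{j+1,l}Y_l
\]
is integrable and has mean $\E[\{X(s)-y\}X(t)]$. Both means are identified, so $C(s,t)$ is too.

For necessity, an equal mixture of two paths with outcomes $x(\cdot)$ and $x'(\cdot)$ has $C(s,t)=\{x(s)-x'(s)\}\{x(t)-x'(t)\}/4$. If $h(t_0,t)=0$, let the first path follow $w_t^*$ before $t$, and choose $x'(s)\ne x(s)$. Changing $x(t)$ changes the covariance but not the law of the record. The case $h(t_0,s)=0$ is the same, with the two times exchanged. Finally, suppose that $H(s,w_0,t)=H(s,w_1,t)=0$ for states with different outcomes. Let $V=w_t^*$ at all times other than $s$ and $t$, and let $V(s)$ and $V(t)$ each be uniform on $\{w_0,w_1\}$. No subject is seen at both times. The probability of a record is a function of the rule multiplied by the probability of the recorded values of $V$. It is therefore the same for every coupling of $V(s)$ and $V(t)$, whereas $C(s,t)$ is not.

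(iii) If $T_l=t$, retain $V(t)$ with probability $\pi_{0l}$. By \eqref{eq:tel}, the retention probability given $V$ is exactly $h(t_0,t)$. Thus the second experiment can be simulated from the first, under every law of $V$. Conversely, restrict the first experiment to laws with $V(u)=w_t^*(u)$ for $u\ne t$ and $V(t)$ arbitrary. A visit at $t$ then has probability $h(t_0,t)$ and is independent of $V(t)$. The conditional law of the rest of the record is known, given whether this visit occurs and the value seen at it. This submodel can therefore be simulated from the second experiment. The two simulations give opposite inequalities between the minimax risks.
\end{proof}

\subsection{Verification of the examples}

\begin{proof}[Proof of Proposition~\ref{p:ex}]
By Proposition~\ref{p:h}, it suffices to bound $\rho_w$ uniformly over paths. Start from a visit at $s$. Then $\rho_w(s,t)=\E\sum_{j\ge0}q\{t\mid T_j,w(T_j)\}$.

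In Example~\ref{e:cox}, this equals $\E\lambda(t)$, which is at most $Amg(t-s)$ because $g$ is nondecreasing. With probability at least $e^{-A}$, there is no visit strictly between $\max(s,t-1/m)$ and $t$. On that event $\lambda(t)\ge A^{-1}mg(t-s)$. This gives both bounds.

In Example~\ref{e:app}, rescale time so that $m'=1$. At most $1+\ell_2/\ell_1$ visits lie in $[t-\ell_2,t)$. Hence $\rho_w$ is uniformly bounded, and it vanishes at lags below $\ell_1$. If $\min_wf_w\ge c_0I_J$ for an open interval $J$, then $\rho_w(s,t)\ge\sum_{k\ge2}(c_0I_J)^{*k}(t-s)$. The $k$th term is continuous and positive on $kJ$, and these intervals cover some half-line $[x_0,\infty)$ with $x_0>0$. Thus $h\ge c_1>0$ at lags in $[x_0,x_0+\ell_2]$. From any larger lag, the next visit reduces the lag by between $\ell_1$ and $\ell_2$. Equation~\eqref{eq:bell} and induction in steps of $\ell_1$ then give $h\ge c_1$ at all lags of at least $x_0$. Undoing the scaling proves the bounds.

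If $\min_wf_w=0$ almost everywhere, substituting $\min_wq(t\mid s,w)$ for $h$ makes the integral in \eqref{eq:bell} vanish. This function is therefore the solution.
\end{proof}

\subsection{Moment bounds and the mean function estimate}

Let $2\le k\le4$, and let $p_1,\ldots,p_k\ge0$ sum to at most four. Iterating \eqref{eq:upper} and using H\"older's inequality gives, for $F\ge0$ supported in $[0,1]^k$,
\begin{multline}\label{eq:prod}
\E\sum_{0<j_1<\cdots<j_k}F(T_{j_1},\ldots,T_{j_k})\prod_i(1+|Y_{j_i}|)^{p_i}\\
\lesssim m^k\int_{t_1<\cdots<t_k}F\prod_{i=2}^kg\{K(t_i-t_{i-1})\}\,\de t_1\cdots\de t_k.
\end{multline}
The same bound holds for $k=1$, with an empty product on the right.

\begin{lemma}\label{l:var}
For $f$ on $[0,1]$, we have $\E U_1(f)^2\lesssim(\int|f|)^2+m^{-1}\int f^2$. For $f$ supported on $\{0\le s<t\le1,\ g(t-s)>0\}$, put $f^\circ(u)=\int\{|f(u,v)|+|f(v,u)|\}\de v$. Then
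\[
\E U_2(f)^2\lesssim\Big(\iint|f|\Big)^2+\frac1m\int(f^\circ)^2+\frac1{m^2}\iint\frac{f(s,t)^2}{g(t-s)}\,\de s\,\de t.
\]
\end{lemma}

\begin{proof}
On the relevant supports, Assumption~\ref{a:design} gives $\omega_j\le K/m$ and $\omega_{jl}\le K^2/\{m^2g(T_l-T_j)\}$. The first claim follows by expanding the square and using \eqref{eq:prod}.

The square of $U_2(f)$ is a sum over two pairs of visit times, $(s,t)$ and $(s',t')$. Note that $g(Kx)\lesssim g(x)$ whenever $g(x)>0$. Identical pairs therefore give the last term of the bound. If the pairs differ, order their three or four distinct times. We can choose two different gaps between consecutive times, one inside $[s,t]$ and the other inside $[s',t']$. Since $g$ is nondecreasing and at most one, the product in \eqref{eq:prod} is $\lesssim g(t-s)g(t'-s')$. This cancels the factors $g$ in the two weights. Configurations with three times give the second term, and those with four give the first.
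\end{proof}

On a cell of side $b$, polynomial projection is bounded in the supremum norm and reproduces Taylor polynomials. Its error is therefore $O(b^d)$ for $\mu$ and $G$. This remains true when the projection is extrapolated over a distance $O(b)$. The eigenfunction $\varphi=\varphi_1=\kappa_1^{-1}C\varphi$ has bounded H\"older norm of order $d$, so the same bounds hold for $\varphi$ and $\varphi(s)\varphi(t)$.

By Lemma~\ref{l:var}, each of the $O(1/b_0)$ coefficients of $\widehat\mu$ has variance $\lesssim(b_0+1/m)/n$. Let $P$ be the piecewise polynomial projection. Then $\langle\widehat\mu,\varphi\rangle=\bar U_1(P\varphi)$ has variance $O(1/n)$ and bias $-\langle\mu-P\mu,\varphi-P\varphi\rangle=O(b_0^{2d})$. Since $b_0^{2d}\le n^{-1/2}$, we obtain
\begin{equation}\label{eq:mean}
\E\|\widehat\mu-\mu\|^2\lesssim b_0^{2d}+\frac1n+\frac1{nmb_0}\lesssim r_\mu^2,\qquad
\E\langle\widehat\mu-\mu,\varphi\rangle^2\lesssim\frac1n.
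\end{equation}

\subsection{Covariance function and principal component estimates}

\begin{lemma}\label{l:layer}
Let $E_x$ be the restriction of $\widehat G_\delta-G$ to layer $x$ and its reflection, and put $b=b_x$. Then
\begin{align}
\E\|E_x\varphi\|^2&\lesssim x^2\{b^{2d}+n^{-1}+(N_xb)^{-1}\},\label{eq:la}\\
\E\|E_x\|^2&\lesssim x\{b^{2d}+n^{-1}+x/(N_xb^2)\},\label{eq:lb}\\
\E\langle E_x\varphi,\varphi\rangle^2&\lesssim x^2(b^{4d}+n^{-1}+N_x^{-1}).\label{eq:lc}
\end{align}
The diagonal layer satisfies these bounds with $b=x=x_*$, except that $b^{4d}$ in \eqref{eq:lc} is replaced by $x_*^{2d}$.
\end{lemma}

\begin{proof}
The bias is $O(b^d)$ on a set whose horizontal and vertical sections have length $O(x)$. This gives the bias terms in \eqref{eq:la} and \eqref{eq:lb}, and that in \eqref{eq:lc} for the diagonal layer. On the other layers, the bias is orthogonal to the polynomials on each cell. Subtracting the cellwise projection of $\varphi(s)\varphi(t)$ shows that the bias of the quadratic form is $O(xb^{2d})$.

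For the stochastic part we apply Lemma~\ref{l:var} above the diagonal; the reflected part is treated in the same way. We use $N_x=\min\{nm,nm^2xg(x)\}$ and $b\le x$.

A basis function on one cell is $O(1/b)$, so its coefficient has variance
\begin{equation}\label{eq:coef}
\lesssim n^{-1}\big[b^2+b/m+1/\{m^2g(x)\}\big].
\end{equation}
Summing over the $O(x/b^2)$ cells gives \eqref{eq:lb}.

The stochastic part of $E_x\varphi$ is a polynomial on each dyadic interval of length $b$. Its coefficient on a normalized basis polynomial $p$ is the centred version of $\bar U_2(f)$, where $f$ is the cellwise projection of $p(s)\varphi(t)$ on the layer. This function is $O(b^{-1/2})$ and is supported on a rectangle with sides $b$ and $O(x)$. Hence $\E U_2(f)^2\lesssim bx^2+x^2/m+x/\{m^2g(x)\}$. Summing over $O(1/b)$ coefficients and dividing by $n$ gives \eqref{eq:la}.

The stochastic part of the quadratic form is the centred version of $\bar U_2(f)$ for a bounded $f$ supported on layer $x$. Here $\E U_2(f)^2\lesssim x^2+x/\{m^2g(x)\}$, which gives \eqref{eq:lc}. This argument also covers the diagonal layer, because each square of layer $x_*$ is used for boundedly many extrapolations.

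Finally, on a square of the diagonal layer, the supremum of the stochastic error is at most a constant times $1/x$ times the Euclidean norm of the coefficient errors. By \eqref{eq:coef} with $b=x$, its mean square is $\lesssim n^{-1}+(N_xx)^{-1}$. This gives \eqref{eq:la} and \eqref{eq:lb} for that layer.
\end{proof}

\begin{lemma}\label{l:pert}
Let $E$ be compact and self-adjoint, with operator norm at most $\gamma/4$. The leading eigenpair $(\kappa',\varphi')$ of $C+E$ satisfies
\[
\|\varphi'-\varphi\|\lesssim\|E\varphi\|,\qquad |\kappa'-\kappa_1-\langle E\varphi,\varphi\rangle|\lesssim\|E\varphi\|^2.
\]
\end{lemma}

\begin{proof}
By the min--max principle, the spectrum of $C+E$ on the orthogonal complement of $\varphi'$ is at most $\kappa_1-3\gamma/4$. Since $(C+E-\kappa_1)\varphi=E\varphi$, the sine of the angle between $\varphi$ and $\varphi'$ is at most $4\|E\varphi\|/(3\gamma)\le1/3$. This gives the first bound. The second follows from $\kappa'-\kappa_1=\langle E\varphi,\varphi'\rangle/\langle\varphi,\varphi'\rangle$.
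\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:up}]
The bound for the mean follows from \eqref{eq:mean}. Below, sums over $x$ run over powers of $1/2$, and $O_P$ bounds are uniform in $n$, $m$, the rule and the law. For finite $a$, we have $N_x=\min(nm,nm^{a+2}x^{a+1})$. For $a=\infty$, we have $N_x=nm$ on every layer used. Put $\beta=\max(\delta_2,b_0)$, and note that $\delta_1\le\delta_2$. The definitions give
\begin{equation}\label{eq:N}
x^{2d}N_x\ge1\ \text{ for }\max(\delta_1,b_0)\le x\le1,\qquad x^{2d+1}N_x\ge1\ \text{ for }x\ge\beta.
\end{equation}

\emph{Step 1: the covariance error is small.} Take either cut-off. If $x\le\beta$, then $b_x\le\beta$. If $x>\beta$, then $b_x\le N_\beta^{-1/(2d+1)}\le\beta$. Moreover, $x/(N_xb^2)\lesssim b$, both when $b\asymp N_x^{-1/(2d+1)}$ and, by \eqref{eq:N}, when $b=x$. Summing \eqref{eq:lb} over all layers gives $\E\|\widehat G_\delta-G\|^2\lesssim\beta+1/n$. Together with \eqref{eq:mean}, this yields
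\[
\mathrm{pr}(\|\widehat C_\delta-C\|>\gamma/4)\lesssim\beta+1/n.
\]
If $\beta+1/n$ exceeds a small constant depending on $\eta$, then either $n$ is bounded, or $a=\infty$ and $m$ is bounded. In both cases $r_\varphi$ and $r_\kappa$ are bounded away from zero, and the claims hold because the errors are bounded. We may therefore assume that $\delta\le1/4$ and work on the event where Lemma~\ref{l:pert} applies. By \eqref{eq:mean}, estimating the mean contributes $O_P(r_\mu)$ to $\|(\widehat C_\delta-C)\varphi\|$ and $O_P(n^{-1/2})$ to $\langle(\widehat C_\delta-C)\varphi,\varphi\rangle$.

\emph{Step 2: the eigenfunction.} Here $\delta=\beta$, so $b_x\asymp N_x^{-1/(2d+1)}$ by \eqref{eq:N}. From \eqref{eq:la}, including the diagonal layer,
\[
\E\|(\widehat G_\delta-G)\varphi\|\lesssim n^{-1/2}+\beta^{d+1}+\sum_{x\ge x_*}xN_x^{-\frac d{2d+1}}
\lesssim r_\varphi+\sum_{\delta_2\le x<1/m}x(nm^{a+2}x^{a+1})^{-\frac d{2d+1}}.
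\]
The last sum is empty if $a=\infty$. Otherwise its terms form a geometric progression, with ratio one only when $a=1+1/d$. The summand equals $\delta_2^{d+1}$ at $x=\delta_2$ and $b_0^d/m$ at $x=1/m$. There are $O(\log n)$ terms, because $m\delta_2\ge m\delta_1\ge1/n$. The sum is therefore $O(r_\varphi)$, or $O(r_\varphi\log n)$ in the critical case. Lemma~\ref{l:pert} gives the claim.

\emph{Step 3: the eigenvalue.} Here $\delta=\max(\delta_1,b_0)$, and $\delta^{d+1}\le r_\kappa$. Put $S=\sum_{x\ge x_*}xN_x^{-1/2}$. By \eqref{eq:N} and $d\ge1$, we have $N_x\ge1$ and $N_xx^2\ge1$. It follows that $b_x^{2d}\le N_x^{-1/2}$, and that $(N_xb)^{-1}\lesssim N_x^{-1/2}$ for both $b=b_x$ and $b=x$. Hence \eqref{eq:lc} gives
\[
\E|\langle(\widehat G_\delta-G)\varphi,\varphi\rangle|\lesssim r_\kappa+S.
\]
Likewise, \eqref{eq:la} and the Minkowski and Cauchy--Schwarz inequalities give
\[
\E\|(\widehat G_\delta-G)\varphi\|^2\lesssim r_\kappa^2+\Big(\sum_{x\ge x_*}xN_x^{-1/4}\Big)^2\lesssim r_\kappa+S.
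\]
Since $r_\mu^2\lesssim n^{-1/2}$, Lemma~\ref{l:pert} yields $\widehat\kappa_1-\kappa_1=O_P(r_\kappa+S)$. Finally,
\[
S\lesssim(nm)^{-1/2}+\sum_{\delta_1\le x<1/m}(nm^{a+2}x^{a-1})^{-1/2}.
\]
This sum is empty if $a=\infty$. Otherwise it is geometric, with ratio one only when $a=1$, and has $O(\log n)$ terms. The summand equals $\delta_1^{d+1}$ at $x=\delta_1$ and $(nm^3)^{-1/2}$ at $x=1/m$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:est}]
The assumptions give $|D_i(t)|\lesssim\Delta m\,g\{K(t-T_j)\}I(T_i<t)$ for $i\ge j$. The conditional expected number of visits is $O(m)$ by \eqref{eq:upper}. Thus $|e_j(t)|\lesssim m\Delta\,\widehat h(T_j,t)$ in Lemma~\ref{l:tel}, wherever $g(t-T_j)>0$.

Apply that lemma once to $U_1(f)$ and twice to $U_2(f)$. Bound the error from the inner sum by using $\widehat\omega_j\le K/m$ and \eqref{eq:upper}. The identities \eqref{eq:unb} then hold with errors $O(m\Delta\int|f|)$ and $O(m\Delta\iint|f|)$. The expectation of every fit, including the extrapolated ones, therefore changes by $O(m\Delta)$ in the supremum norm. Lemma~\ref{l:var} is unchanged, since it used only upper bounds on the weights. The bound for the mean follows. If $m\Delta$ is below a small constant, the proof of Theorem~\ref{t:up} applies with an additional error $O(m\Delta)$. Otherwise the two spectral bounds hold because the errors are bounded.

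For the statement about Example~\ref{e:cox}, put $\Lambda=\int_s^tmg(u-s)\de u$. Then
\[
|q-\widehat q|(t\mid s,w)\le\|\widehat\alpha-\alpha\|_\infty\,mg(t-s)(1+A\Lambda)e^{-\Lambda/A},
\]
which implies both conditions on $q-\widehat q$.
\end{proof}

\subsection{Lower bounds}

We use Assouad's lemma \citep[Theorem 2.12]{tsybakov2009} with Pinsker's inequality, in the following form. Suppose that the laws of the data are indexed by the vertices of an $M$-dimensional cube, and that neighbouring laws have Kullback--Leibler divergence at most $1/2$. Then every estimator of the vertex has expected Hamming error at least $M/4$ at some vertex. At that vertex, its error is at least $M/8$ with probability at least $1/8$. Suppose also that vertices at Hamming distance at least $M/8$ have targets at least $2r$ apart. Choosing the vertex with the nearest target shows that every estimator of the target has error at least $r$ with probability at least $1/8$, at some vertex. The case $M=1$ is the two-point bound.

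\begin{proof}[Proof of Theorem~\ref{t:low}]
Let $Z$ be constant, the errors standard normal, and $X(t)=0$ for $t<0$. By Assumption~\ref{a:var}, the density of a record given $X$ is
\begin{equation}\label{eq:lik}
\prod_j\exp[-\{Y_j-X(T_j)\}^2/2]
\end{equation}
multiplied by a function of the record that does not depend on $X$. That function cancels from all likelihood ratios. Revealing additional variables to the estimator can only reduce the minimax risk.

Below, $c_0>0$ is a sufficiently small constant depending on $d$, $a$ and $K$. All the laws constructed then satisfy Assumption~\ref{a:smooth} with $L=3$ and $\gamma=1/2$. Fix a smooth function $\psi$, compactly supported in $(0,1)$, with $\int\psi=0$ and $\|\psi\|=1$.

\emph{Step 1: the term $n^{-1/2}$.} Let $X=\zeta+c_0\zeta'\psi$, where the signs $(\zeta,\zeta')$ have probabilities $(1+\theta_1\zeta+\theta_2\zeta\zeta')/4$, and reveal $X$. The mean is $\theta_1$. In the orthonormal basis $(1,\psi)$, the covariance has diagonal entries $1-\theta_1^2$ and $c_0^2$, and off-diagonal entry $c_0\theta_2$. Start from $\theta=(1/4,0)$. Increasing $\theta_1$ by $c_0n^{-1/2}$ changes $\mu$ and $\kappa_1$ by amounts of order $n^{-1/2}$. Increasing $\theta_2$ by the same amount changes $\varphi_1$ by that order. The divergence for $n$ subjects is $O(c_0^2)$ in each case.

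\emph{Step 2: the term $(nm)^{-d/(2d+1)}$.} Let $M=\lceil1/b_0\rceil$ and
\[
u_\theta(t)=c_0M^{-d}\sum_{k=1}^M\theta_k\psi(Mt-k+1),\qquad\theta\in\{-1,1\}^M.
\]
Let $\zeta$ be a fair sign, and reveal it. For the mean, take $X=\zeta+u_\theta$. For the eigenfunction, take $X=\zeta(1+u_\theta)$, so that $\varphi_1=(1+u_\theta)/\|1+u_\theta\|$, with a denominator that does not depend on $\theta$. By \eqref{eq:lik} and \eqref{eq:upper}, neighbouring vertices have divergence
\[
\frac n2\,\E\sum_j(u_\theta-u_{\theta'})^2(T_j)\lesssim c_0^2\,nmM^{-2d-1}\le c_0^2.
\]
Vertices at Hamming distance at least $M/8$ have targets separated by order $M^{-d}\asymp b_0^d$.

\emph{Step 3: perturbations near the diagonal.} Split $[0,1]$ into $M$ intervals of length $x=1/M\le1/m$. Fix a smooth nonzero function $\chi$, compactly supported in $(0,1/4)$, with $0\le\chi\le1$. Put $\chi_k(t)=\chi(t/x-k+1)$ and $\chi_k'(t)=\chi_k(t-x/2)$. These functions have disjoint supports, of total length at most $1/2$. For $\theta\in[-1/2,1/2]^M$, let
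\[
X=\zeta+c_0x^{d/2}\sum_{k=1}^M(\xi_k\chi_k+\xi_k'\chi_k').
\]
Here $\zeta$ is a revealed fair sign. The pairs of signs $(\xi_k,\xi_k')$ are independent of each other and of $\zeta$, with probabilities $(1+\theta_k\xi_k\xi_k')/4$. The mean is zero, and the covariance is $1\otimes1+R_\theta$, where
\[
R_\theta=c_0^2x^d\sum_k\{\chi_k\otimes\chi_k+\chi_k'\otimes\chi_k'+\theta_k(\chi_k\otimes\chi_k'+\chi_k'\otimes\chi_k)\}.
\]
This kernel has H\"older norm $O(c_0^2)$ and operator norm $O(\sigma)$, where $\sigma=c_0^2x^{d+1}$.

Let $P_0$ be the projection onto functions with integral zero. Lemma~\ref{l:pert} and the identity $\kappa_1P_0\varphi_1=P_0R_\theta\varphi_1$ give
\[
\kappa_1=1+\langle R_\theta1,1\rangle+O(\sigma^2),\qquad \|P_0\varphi_1-P_0R_\theta1\|=O(\sigma^2).
\]
Furthermore,
\[
(R_\theta-R_{\theta'})1=\sigma\Big(\int\chi\Big)\sum_k(\theta_k-\theta_k')(\chi_k+\chi_k').
\]
This function is supported on a set of length at most $1/2$, so $P_0$ preserves at least half of its squared norm. For small $c_0$, the two constant vectors $\theta=\pm(1/2,\ldots,1/2)$ therefore have leading eigenvalues separated by order $\sigma$. Vertices of $\{-1/2,1/2\}^M$ at Hamming distance at least $M/8$ have leading eigenfunctions separated by the same order.

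We next bound the divergences. Put $S_k=c_0x^{d/2}\sum_j\chi_k(T_j)(Y_j-\zeta)$, define $S_k'$ in the same way from $\chi_k'$, and let $v_k=\tanh S_k\tanh S_k'$. Averaging \eqref{eq:lik} over the hidden signs shows that the likelihood ratio of $\theta$ to $0$, for one subject, is exactly
\[
\prod_{k=1}^M(1+\theta_kv_k).
\]
The divergence between $\theta$ and $\theta'$ is thus $\sum_k\E_\theta\log\{(1+\theta_kv_k)/(1+\theta_k'v_k)\}$. Its $k$th term is itself the divergence between two laws that differ only in coordinate $k$. It is therefore at most their chi-squared divergence,
\[
(\theta_k-\theta_k')^2\,\E^{(k)}\frac{v_k^2}{1+\theta_k'v_k}\le2\,\E^{(k)}\{S_k^2(S_k')^2\},
\]
where $\E^{(k)}$ refers to $\theta$ with its $k$th coordinate set to zero. Expanding $S_k^2(S_k')^2$ gives sums over two, three or four distinct visits in one interval of length $x$. By \eqref{eq:prod} and $mx\le1$,
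\[
\E^{(k)}\{S_k^2(S_k')^2\}\lesssim c_0^4x^{2d}(mx)^2g(Kx).
\]
The divergence for $n$ subjects is consequently at most a constant times
\begin{equation}\label{eq:kl}
c_0^4\,nm^2x^{2d+2}g(Kx)\ \#\{k:\theta_k\ne\theta_k'\}.
\end{equation}

\emph{Step 4: the choice of $x$.} Suppose that $a<\infty$, so that $g(Kx)\lesssim(mx)^a$. For the eigenfunction, take $M=\lceil1/\delta_2\rceil$. Then \eqref{eq:kl} is $O(c_0^4)$ for neighbouring vertices, and Assouad's lemma gives a lower bound of order $\delta_2^{d+1}$. For the eigenvalue, take $M=\lceil1/\delta_1\rceil$. Then \eqref{eq:kl} is $O(c_0^4)$ even when all $M$ coordinates differ, and the two-point bound gives order $\delta_1^{d+1}$.

These choices satisfy $x\le1/m$ when $m\delta_i\le1$. If $m\delta_i>1$, then
\[
\delta_i^{2d+2}=\frac{\delta_i^{2-i}}{nm^2(m\delta_i)^a}\le\frac1n,
\]
and Step 1 already gives the required bound. For $a=\infty$, take $M=\lfloor Km\rfloor+1$. Then $g(Kx)=0$, so \eqref{eq:kl} vanishes, and both lower bounds have order $m^{-(d+1)}$.

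Each rate is a sum of at most three terms. Using the construction for its largest term proves the theorem.
\end{proof}

\end{document}
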